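# Selecting Solutions of Well-Conditioned Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stable choice of a point in a varying solution set, when convexity is replaced by the existence of a λ-Lipschitz retraction onto the set. A Lipschitz family of such sets in the unit ball of a Banach space, depending on finitely many parameters, has a selection with modulus of continuity $\delta\exp(O(\sqrt{\log(1/\delta)}))$. For every λ > 1, a two-parameter family of plane arcs shows that this is sharp up to the constant in the exponent. Without a bound on the number of parameters, continuity itself can fail. For n ≥ 11 and λ large enough, no Hausdorff-continuous rule chooses a point in every λ-Lipschitz retract contained in the unit ball of $\mathbb R^n$. Consequences for minimization problems with a common conditioner are given.

**Key Words.** Adams map, conditioners, continuous selections, inf-connected functions, Lipschitz retracts, sensitivity analysis, solution sets, Steiner point.

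## 1. Introduction

The quantitative theory of conditioning estimates how far the solution set of a minimization problem moves when the data are perturbed. Penot (Ref. 1), extending work of Attouch and Wets (Ref. 2), obtained such estimates for inf-connected functions, that is, functions with connected sublevel sets. When two problems have a common conditioner, the estimates bound the Hausdorff distance between their solution sets. A numerical method or a feedback law, however, returns a single point. Can that point be chosen as stably as the set?

For compact convex subsets of $\mathbb R^n$ it can, since the Steiner point is Lipschitz for the Hausdorff distance; see Refs. 3 and 4 for the convex theory. Connectedness is not enough, as there is no continuous choice of a point in the subcontinua of a circle. One needs contractibility, with a bound valid at all scales. We use a strong form of this requirement: each set is a *λ-retract*, meaning the range of a λ-Lipschitz retraction of the whole space. In Euclidean space, the 1-retracts are the nonempty closed convex sets. Larger values of λ admit their images under bi-Lipschitz changes of variables, as well as contractible compact polyhedra.

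Several known results suggest that such sets should have a substitute for the Steiner point. Michael's theorem (Ref. 5) gives a continuous selection over any finite-dimensional parameter space. With one parameter, a Lipschitz family of compact subsets of $\mathbb R^n$ has a Lipschitz selection (Ref. 6). For sets close enough to convex ones, continuous selections exist over arbitrary metric parameter spaces (Refs. 7–9).

We first determine the modulus of continuity for finitely many parameters (Section 3). Let λ > 1. A Lipschitz family of λ-retracts in the unit ball of a Banach space, depending on k parameters, has a selection with modulus
$$
O\Big(\delta\exp\big(2\sqrt{(k+1)\log\lambda\,\log(1/\delta)}\big)\Big).
$$
Conversely, there is a Lipschitz two-parameter family of λ-retracts of the plane whose selections all have modulus at least
$$
\delta\exp\big(\tfrac12\sqrt{\log\lambda\,\log(1/\delta)}\big)
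$$
for small δ. Thus, every Hölder exponent below 1 can be reached, but no bound $C\delta\log^a(1/\delta)$ holds in general, however close λ is to 1.

Our main result concerns a single rule for all sets (Section 4). **For n ≥ 11 and λ above an absolute constant, there is no continuous choice of a point in the λ-retracts contained in the unit ball of $\mathbb R^n$.** This family is compact, its members lie in a fixed Euclidean space, and each of its finite-dimensional subfamilies has a continuous selection. Some lower bound on λ is necessary, since a Hölder rule exists for $\lambda<\sqrt2$ (Section 2). Section 5 translates these results into statements about well-conditioned problems.

The closest negative results known to us are topological. Pixley (Ref. 10) showed that the dimension hypothesis in Michael's theorem cannot be dropped, using sets in the Hilbert cube. Dranishnikov's dimension-raising cell-like maps (Ref. 11) give obstructions with finite-dimensional values, but without Hausdorff continuity or uniform Lipschitz retractions; see Ref. 12 for related phenomena in metric geometry. Our proof uses the self-map of a Moore space discovered by Adams (Refs. 13, 14). The idea of building counterexamples from its iterates appears in shape theory, notably in Taylor's work (Ref. 15). Here, the growing dimension of the iterates is placed entirely in the parameters, while the sets keep bounded geometry in $\mathbb R^{11}$. The lower bound of Section 3 adapts the repeated stretching argument of Burago–Kleiner and McMullen (Refs. 16, 17).

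## 2. Lipschitz Retracts and Selectors

Let X be a Banach space. We write $d(x,A)$ for the distance from a point to a set and $h(A,A')$ for the Hausdorff distance. A nonempty set $A\subset X$ is a *λ-retract* if some λ-Lipschitz map $R:X\to A$ fixes every point of A. Then A is closed, and comparison with points of A gives
$$
\|Rx-x\|\le(1+\lambda)\,d(x,A). \tag{1}
$$

We denote by $\mathcal R(n,\lambda)$ the family of λ-retracts of Euclidean $\mathbb R^n$ contained in the closed unit ball, with the metric h. A *selector* is a map s on this family with $s(A)\in A$. A *selection* of a multifunction F is a map s with $s(p)\in F(p)$. In both cases, $\omega_s(\delta)$ is the supremum of the distances between values of s at arguments at most δ apart.

We use Kirszbraun's extension theorem and the following standard facts about compact polyhedra. They are piecewise linear neighborhood retracts, piecewise linear maps between them are Lipschitz, and relative simplicial approximation holds.

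**Lemma 2.1.**

(a) The space $\mathcal R(n,\lambda)$ is compact.

(b) A compact arc in $\mathbb R^n$, each subarc of which has length at most λ times its chord, is a λ-retract.

(c) A contractible compact polyhedron in $\mathbb R^n$ is a λ-retract for some λ.

**Proof.** For (a), pass to a subsequence along which the sets converge for h and the retractions converge locally uniformly. The limit map is a λ-Lipschitz retraction onto the limit set.

For (b), the arclength coordinate is λ-Lipschitz on the arc. Extend it to $\mathbb R^n$ with the same constant and the same range, and compose with the arclength parametrization.

For (c), the polyhedron is a retract of any cube containing it. Make the retraction piecewise linear, and precede it by the metric projection onto the cube. □

The next lemma is a Lipschitz form of the classical sum theorem for absolute retracts (Ref. 18).

**Lemma 2.2.** Suppose that $A_1$, $A_2$, and $A_0=A_1\cap A_2$ are λ-retracts of $\mathbb R^n$, and that
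$$
d(x,A_0)\le L\,d(x,A_2),\qquad \forall x\in A_1.
$$
Then $A_1\cup A_2$ is a λ′-retract, where λ′ depends only on λ and L.

**Proof.** Let $R_i$ be the retractions, let $d_i=d(\cdot,A_i)$, and let $E=\{d_1=d_2\}$. The hypothesis gives $d_0\le d_1+L(d_1+d_2)$ everywhere. By (1),
$$
\|R_0x-x\|\le(1+\lambda)(1+2L)\,d_i(x),\qquad x\in E,\quad i=1,2.
$$
Hence, the map equal to $R_0$ on E and to the identity on $A_i$ is well defined and Lipschitz, with a constant depending only on λ and L. Extend it to $\mathbb R^n$ and compose with $R_i$, obtaining $g_i:\mathbb R^n\to A_i$.

Use $g_1$ on $\{d_1\le d_2\}$ and $g_2$ on $\{d_2\le d_1\}$. These maps agree on E, and every segment joining the two regions meets E. The resulting retraction is therefore Lipschitz with the same bound. □

For small λ, Michael's iteration for paraconvex sets (Ref. 7) applies. We record a quantitative version for comparison with Section 4.

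**Proposition 2.1.** If $1\le\lambda<\sqrt2$, then $\mathcal R(n,\lambda)$ has a Hölder continuous selector for every n.

**Proof.** Set $\alpha=\sqrt{\lambda^2-1}<1$. If Y is a random point of $A\in\mathcal R(n,\lambda)$ with mean z, then
$$
\|Rz-z\|^2+\mathbb E\|z-Y\|^2=\mathbb E\|Rz-RY\|^2\le\lambda^2\,\mathbb E\|z-Y\|^2.
$$
Thus, $d(z,A)\le\alpha r$ whenever Y stays in a ball of radius r.

Choose $\eta>0$ with $\beta:=\alpha(1+3\eta)+\eta<1$. Start from $x_0=0$. Given $x_j$ with $d(x_j,A)\le r:=\beta^j$, let $x_{j+1}$ be the barycenter of the weight
$$
y\longmapsto\min\{\eta r-d(y,A),\ (1+2\eta)r-\|y-x_j\|\}_+
$$
with respect to Lebesgue measure. Moving each y to a nearest point of A, measurably, shows that $d(x_{j+1},A)\le\beta r$. Also, $\|x_{j+1}-x_j\|\le3r$. So $x_j$ converges to a point $s(A)\in A$.

The weight is at least $\eta r/2$ on a ball of radius $\eta r/2$, and it is 1-Lipschitz in each of $x_j$ and A. Hence, $x_{j+1}$ is Lipschitz in $(x_j,A)$, with a constant independent of j. For some $C>1$, it follows that
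$$
\omega_s(\delta)\le C^j\delta+C\beta^j,\qquad\forall j.
$$
Optimizing in j gives a Hölder bound. □

## 3. Selections for Finitely Many Parameters

In this section, $|\cdot|$ denotes the maximum norm on the parameter space $\mathbb R^k$. We allow a general modulus for the sets, in view of the application to conditioners.

**Theorem 3.1.** Let X be a Banach space, $P\subset\mathbb R^k$, and $\lambda>1$. Let ψ be a concave increasing bijection of $\mathbb R_+$. Suppose that the sets $F(p)$, $p\in P$, are λ-retracts contained in the unit ball of X, and that
$$
h(F(p),F(q))\le\psi(|p-q|).
$$
Then F has a selection s such that, whenever $t:=\psi(|p-q|)\in(0,1]$,
$$
\|s(p)-s(q)\|\le C\,t\exp\Big(2\sqrt{(k+1)\log\lambda\,\log(1/t)}\Big). \tag{2}
$$
The constant C depends only on k and λ.

**Proof.** Constants denoted by C depend only on k and λ. Set
$$
A=\lambda^{k+1},\qquad r_j=A^{-j(j+1)/2}.
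$$
Starting from $s_0=0$, we construct maps $s_j:P\to X$ satisfying
$$
d(s_j(p),F(p))\le2(2+\lambda)^k r_j. \tag{3}
$$
Lipschitz constants on P will refer to the metric $\psi(|p-q|)$.

Suppose that $s_{j-1}$ is given. Put $r=r_j$ and $\rho=\psi^{-1}(r)$. For $i=0,\dots,k$, partition $\mathbb R^k$ into half-open cubes of side ρ, using the grid shifted by $i\rho/(k+1)$ in every coordinate. Let $H_i$ be the union of the hyperplanes of this grid, and set
$$
\chi_i(p)=\min\{1,\ 2(k+1)\,d(p,H_i)/\rho\}.
$$
Each coordinate of p can force $\chi_i(p)<1$ for at most one i. Therefore, $\chi_i(p)=1$ for at least one i.

In each cube Q meeting P, choose $p_Q\in P\cap Q$ and a λ-Lipschitz retraction $R_Q$ onto $F(p_Q)$. Starting with $y=s_{j-1}$, perform successively, for $i=0,\dots,k$, the correction
$$
y'(p)=y(p)+\chi_i(p)\big(R_Qy(p)-y(p)\big),
$$
where Q is the cube of the ith grid containing p. Let $s_j$ be the result.

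Let e and e′ be the distances from $y(p)$ and $y'(p)$ to $F(p)$. Since $h(F(p),F(p_Q))\le r$, inequality (1) gives
$$
\|R_Qy(p)-y(p)\|\le(1+\lambda)(e+r),\qquad e'+r\le(2+\lambda)(e+r).
$$
When $\chi_i(p)=1$, we have $e'\le r$, and at most k corrections follow. This proves (3). It also shows that, throughout these corrections,
$$
\|R_Qy(p)-y(p)\|\le Cr_{j-1}. \tag{4}
$$

Suppose now that y is L-Lipschitz. By concavity of ψ,
$$
b:=\min\{1,\ 2(k+1)|p-q|/\rho\}\le2(k+1)\,\psi(|p-q|)/r.
$$
If p and q lie in the same cube, then $|\chi_i(p)-\chi_i(q)|\le b$, and any convex combination of the identity and $R_Q$ is λ-Lipschitz. If they lie in different cubes, then $\chi_i(p)$ and $\chi_i(q)$ are both at most b. In either case, (4) gives for y′ the Lipschitz bound $\lambda L+Cr_{j-1}/r_j$.

Consequently, the Lipschitz constants $L_j$ of the maps $s_j$ satisfy
$$
L_j\le AL_{j-1}+CA^j,\qquad\text{hence}\qquad L_j\le CjA^j.
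$$
By (3) and (4), the maps $s_j$ converge to a selection s, with $\|s(p)-s_j(p)\|\le Cr_j$. If $r_j<t\le r_{j-1}$, we obtain
$$
\|s(p)-s(q)\|\le CjA^jt\le CA^{\sqrt2\,j}t,
\qquad
j\le1+\sqrt{2\log(1/t)/\log A}.
$$
This proves (2). □

The square root in (2) comes from balancing two losses. Each round of corrections multiplies the Lipschitz constant, whereas using fewer rounds makes the transitions between cubes steeper. We now show that this balance cannot be avoided.

**Theorem 3.2.** For every $\lambda>1$, there is a 1-Lipschitz multifunction $F:\mathbb R^2\to\mathcal R(2,\lambda)$, whose values are polygonal arcs or points, such that every selection s satisfies
$$
\omega_s(\delta)\ge\delta\exp\Big(\tfrac12\sqrt{\log\lambda\,\log(1/\delta)}\Big) \tag{5}
$$
for all sufficiently small δ.

We first construct the curves. Identify $\mathbb R^2$ with $\mathbb C$. Fix $\kappa<\lambda$ and $\eta\in(0,1/8)$ such that
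$$
\mu:=\kappa(1-4\eta)\ge\sqrt\lambda.
$$
Let $m\ge\max(2\kappa,2/\eta)$ and $N\ge\kappa$ be integers.

Divide an oriented segment I into m equal parts. Call a part *admissible* if its distance from both ends is at least $\eta|I|$, where $|I|$ is the length. There are at least $(1-3\eta)m$ admissible parts. To *fold* an admissible part J means to replace it by a zigzag of N equal isosceles teeth based on J, with total length $\kappa|J|$.

The curve of stage 0 is the real line, with the marked segments $[0,1/8]$ and $[-1/8,0]$. To pass to the next stage, choose an admissible index and fold the part with that index in every marked segment of the current stage. Do this symmetrically under $z\mapsto-z$. The sides of the new teeth are the marked segments of the new stage. Their lengths satisfy
$$
a_0=1/8,\qquad a_{j+1}=\kappa a_j/(2Nm).
$$
We also allow intermediate curves, in which the last teeth have been raised to only part of their height.

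**Lemma 3.1.** If m is large enough, depending only on λ, κ, and η, then every subarc of any of these curves has length at most λ times its chord.

**Proof.** Call the curve that eventually replaces the folded part of a marked segment S the *insert* of S. Since $m\ge2\kappa$, induction from the last stage shows that its length is at most $2\kappa|S|/m$.

Take two points p, q of the parametrized curve. Let I be the last marked segment from which both descend, and let Z be I after its own folding. If there is no such I, let Z be the real line with its two marked segments. If I is not folded, there is nothing to prove. In the other cases, Z is a graph whose subarcs have length at most κ times their chords, and p, q do not descend from the same marked segment of Z.

If p lies in the insert of a marked segment of Z, let p′ be an endpoint of that insert. Otherwise, let $p'=p$. Define q′ likewise, and let Δ be the length of Z between p′ and q′.

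Whenever the arc from p to q meets the insert of a marked segment S of Z, a straight portion of S of length at least $\eta|S|$ lies between p′ and q′. These inserts therefore have total length at most $\zeta\Delta$, where $\zeta=2\kappa/(\eta m)$. The arc has length at most $(1+\zeta)\Delta$, and its chord is at least $(\kappa^{-1}-\zeta)\Delta$. For large m, the ratio is at most λ. □

**Proof of Theorem 3.2.** Fix m as in Lemma 3.1. For a large integer ℓ, use ℓ stages, and set
$$
N=\lceil\mu^\ell\rceil,\qquad\delta_\ell=a_\ell/N.
$$

*Step 1. A two-parameter family.* The possible choices of indices form a finite tree. Traverse it depth first, spending time $a_j$ to raise or lower the teeth of stage j. This gives a path of curves $\Gamma_u$ which is 1-Lipschitz for h.

Since $a_{j+2}\le a_{j+1}/(2m)$, backward induction shows that visiting all descendants of a curve of stage j and returning takes time at most $4ma_{j+1}$. The whole tour takes time at most 1. We may thus take $u\in[0,1]$, with $\Gamma_0=\Gamma_1=\mathbb R$.

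For $p=(2\pm u)e^{2i\theta}$, let $F_\ell(p)$ be $e^{i\theta}$ times the subarc from −1 to 1 of
$$
\Gamma_u\pm\tfrac14\sin\theta.
$$
This is well defined because $\Gamma_u=-\Gamma_u$. For $p=\rho e^{2i\theta}$ with $\rho\le1$ or $\rho\ge3$, set
$$
F_\ell(p)=\min(\rho,4-\rho)_+\,e^{i\theta}[-1,1].
$$
The maps $F_\ell$ are Lipschitz with an absolute constant. By Lemmas 2.1 and 3.1, their values belong to $\mathcal R(2,\lambda)$.

*Step 2. A selection must move along the curve.* Let s be a continuous selection of $F_\ell$, and put
$$
y(\theta,u)=e^{-i\theta}s\big((2\pm u)e^{2i\theta}\big)\mp\tfrac14\sin\theta\ \in\Gamma_u.
$$
Fix the sign so that $|y(\pi/2,0)|\ge1/4$. Subadditivity of $\omega_s$ gives
$$
\|y(\theta,u)-y(\theta',u')\|\le\Lambda\big(|\theta-\theta'|+|u-u'|+\delta_\ell\big), \tag{6}
$$
where $\Lambda=C(1+\omega_s(\delta_\ell)/\delta_\ell)$ and C is absolute.

Say that $y(\cdot,u)$ *crosses* a segment of $\Gamma_u$ in time t if it takes the two endpoints as values at arguments at most t apart. If two values at arguments at most t apart enclose ν nonoverlapping segments of $\Gamma_u$, then one of these is crossed in time $t/\nu$. This follows by considering the first hitting times of their endpoints.

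Since $y(\theta+\pi,0)=-y(\theta,0)$, the segment $[0,1/8]$ is crossed in time $t_0=\pi$.

*Step 3. Each folding increases the speed.* We claim that $\Lambda\ge cN$ for large ℓ, where $c>0$ is independent of ℓ and s. Suppose that $\Lambda<cN$, with c small.

Assume that the tour first reaches some curve of stage $j<\ell$ at $u_j$, and that $y(\cdot,u_j)$ crosses one of its marked segments in time $t_j$. Some admissible part J of this segment is then crossed in time
$$
t_j/((1-3\eta)m).
$$
Let $u_{j+1}$ be the first visit to the child curve in which J is folded. Then $|u_{j+1}-u_j|\le4ma_{j+1}$.

Consider the two arguments at which $y(\cdot,u_j)$ equals the endpoints of J. By (6) and Lemma 3.1, the corresponding values of $y(\cdot,u_{j+1})$ are within arclength $\lambda\Lambda(4m+1)a_{j+1}$ of these endpoints. Hence, they enclose at least
$$
2N-2\lambda\Lambda(4m+1)-2\ge2N(1-\eta)
$$
sides of the zigzag, provided that c is small and ℓ is large. One of these sides is crossed in time
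$$
t_{j+1}:=\frac{t_j}{2Nm(1-4\eta)}.
$$

Thus, $a_{j+1}/t_{j+1}=\mu a_j/t_j$, and induction gives $a_\ell/t_\ell=\mu^\ell/(8\pi)$. On the other hand, (6) gives $a_\ell\le\Lambda(t_\ell+a_\ell/N)$. For $c\le1/2$, this implies
$$
a_\ell/t_\ell\le2\Lambda<4c\mu^\ell.
$$
This is a contradiction when $c<1/(32\pi)$, and the claim is proved.

*Step 4. One family for all scales.* For large ℓ, choose disjoint discs with centers $p_\ell$ and radii $4\cdot2^{-\ell}$. On these discs, set
$$
F(p)=2^{-\ell}F_\ell\big(2^\ell(p-p_\ell)\big),
$$
and set $F(p)=\{0\}$ elsewhere. Then F is Lipschitz.

A discontinuous selection satisfies (5) for small δ. For a continuous selection, the claim gives
$$
\omega_s(\epsilon_\ell)/\epsilon_\ell\ge c'\mu^\ell,\qquad
\epsilon_\ell:=2^{-\ell}\delta_\ell,
$$
with $c'>0$ independent of ℓ. Moreover, $\log(1/\epsilon_\ell)=\ell^2\log\mu+O(\ell)$. If $\epsilon_{\ell+1}<\delta\le\epsilon_\ell$, subadditivity yields
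$$
\frac{\omega_s(\delta)}{\delta}\ge\frac{\omega_s(\epsilon_\ell)}{2\epsilon_\ell}
\ge\exp\Big((1-o(1))\sqrt{\log\mu\,\log(1/\delta)}\Big).
$$
Since $\log\mu\ge\frac12\log\lambda$, this implies (5), even after the parameter is rescaled to make F 1-Lipschitz. □

**Remark 3.1.** Composing with F shows that (5) holds for every selector on $\mathcal R(n,\lambda)$, whenever $n\ge2$ and $\lambda>1$. So for $n\ge2$, a Lipschitz selector exists exactly in the convex case λ = 1.

## 4. Nonexistence of Continuous Selectors

The estimate of Theorem 3.1 deteriorates as the number of parameters grows. One might expect that a finite-dimensional ambient space would stop this deterioration. It does not.

**Theorem 4.1.** There is a constant $\lambda_0$ such that, for every $n\ge11$ and every $\lambda\ge\lambda_0$, the space $\mathcal R(n,\lambda)$ has no continuous selector.

The sets in the proof are towers whose floors grow geometrically, with a segment hanging from the smallest floor. Each floor can be contracted by using the next one, which gives a uniform Lipschitz retraction. However, these contractions cannot be made continuous in the parameters of the tower without reaching the top. A tiny displacement of the hanging segment will therefore force a large displacement of the selected point.

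We use the following theorem of Adams (Ref. 13), in the low-dimensional form due to Cohen and Neisendorfer (Ref. 14). Let $M=S^2\cup_3e^3$ be obtained by attaching a 3-cell to $S^2$ by a map of degree 3. *There is a based map*
$$
\alpha:S^4\wedge M\longrightarrow M
$$
*which induces an isomorphism in reduced complex K-theory.* Here, ∧ is the smash product.

We also use two standard facts (Ref. 19). For a compact polyhedron Z, the group $K^1(Z)$ consists of the homotopy classes of maps from Z to the infinite unitary group. The quotient map from a finite product of based compact polyhedra to their smash product induces an injection in reduced K-theory.

Set $D=[-1,1]^5$, and let Σ be its boundary, which is a 4-sphere.

**Lemma 4.1.** There exist a compact polyhedron M with $0\in M\subset D$, a Lipschitz map $(b,x)\mapsto v_b(x)$ from $\Sigma\times M$ to M, and a continuous map $\xi:M\to U(N)$ for some N, with the following properties.

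(a) One has $\xi(0)=I$ and $v_b(0)=0$. Each $v_b$ has a Lipschitz extension $\tilde v_b:\mathbb R^5\to M$, with a constant independent of b.

(b) For $\ell\ge1$, $b=(b_0,\dots,b_{\ell-1})\in\Sigma^\ell$, and $a\in M$, set
$$
w(b,a)=v_{b_{\ell-1}}\circ\cdots\circ v_{b_0}(a).
$$
Then $\xi\circ w:\Sigma^\ell\times M\to GL_N(\mathbb C)$ is not homotopic to a constant.

**Proof.** Place a regular nonagon and a regular triangle, centered at 0, in orthogonal planes of $\mathbb R^4$. The boundary of their convex hull is the join of their boundaries. It contains the simplicial mapping cylinder of the threefold covering from the first boundary onto the second. Adding the solid nonagon gives a polyhedron $S^1\cup_3e^2$. Its suspension realizes M in $\mathbb R^5$. Translate and scale so that the base point is 0 and $M\subset D$.

Let $b_*$ be a base point of Σ. Compose α with the quotient map $\Sigma\times M\to\Sigma\wedge M$. Let v be a piecewise linear approximation, relative to the subpolyhedron on which $b=b_*$ or $x=0$. Then $v_b(0)=0$ and $v_{b_*}=0$.

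Moving b to $b_*$ along a path of bounded length gives a uniformly Lipschitz homotopy $g_b:M\times[0,1]\to M$ from $v_b$ to 0. Let π be a Lipschitz retraction of the closed ρ-neighborhood of M onto M, for some $\rho>0$. Define
$$
\tilde v_b(x)=g_b\big(\pi x,\ d(x,M)/\rho\big)
$$
on this neighborhood, and $\tilde v_b(x)=0$ elsewhere. These are the required extensions. No continuity in b is claimed for them.

We have $K^1(M)\cong\mathbb Z/3$. Let ξ represent a generator, normalized by $\xi(0)=I$. Up to homotopy, w is the quotient map $\Sigma^\ell\times M\to S^{4\ell}\wedge M$, followed by
$$
S^{4\ell}\wedge M\to S^{4(\ell-1)}\wedge M\to\cdots\to S^4\wedge M\to M.
$$
Each arrow is a suspension of α and induces an isomorphism in reduced K-theory. Hence, $w^*$ is injective on $K^1(M)$, which proves (b). □

We now define the towers. Let σ exchange the two factors of $\mathbb R^5\times\mathbb R^5$. For $b\in\Sigma^\ell$ and $0\le j<\ell$, put
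$$
W_j=\sigma^j(M\times D),\qquad
\Gamma_j=\sigma^j\{(x,v_{b_j}(x)):x\in M\},
$$
and put $W_\ell=D\times D$. Observe that $\Gamma_j\subset W_j\cap W_{j+1}$. Let
$$
Z(b)=\bigcup_{j=0}^{\ell}\big(W_j\times\{j\}\big)\ \cup\ \bigcup_{j=0}^{\ell-1}\big(\Gamma_j\times[j,j+1]\big)\ \subset\mathbb R^{11}.
$$
We call these pieces the *floors* and the *tubes*, and we call the last coordinate the *height*. Finally, set
$$
\Phi(x,y,t)=2^{t-\ell}(x,y,1),\qquad T(b)=\Phi(Z(b)).
$$
The tower $T(b)$ lies in the ball of radius 4, between the heights $2^{-\ell}$ and 1. It depends continuously on b for the Hausdorff distance.

**Lemma 4.2.** There is a constant $\lambda_1$, independent of ℓ and b, such that $T(b)$ is a $\lambda_1$-retract of $\mathbb R^{11}$.

**Proof.** All Lipschitz bounds in this proof are independent of ℓ, b, and j. For $j<\ell$, let
$$
G_j=\sigma^j\{(x,\tilde v_{b_j}(x)):x\in D\},
$$
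so that $\Gamma_j\subset G_j\subset W_{j+1}$. Set
$$
Z_j=(W_j\times\{j\})\cup(\Gamma_j\times[j,j+1])\cup(G_j\times\{j+1\}),
$$
and $Z_\ell=W_\ell\times\{\ell\}$. The union of these sets is $Z(b)$.

*Step 1. One piece.* The fixed polyhedron
$$
Y=(M\times2D\times\{0\})\cup(M\times\{0\}\times[0,1])\cup(D\times\{0\}\times\{1\})
$$
is contractible, so it is a Lipschitz retract. The same holds, uniformly, for its image under the bi-Lipschitz shear
$$
(x,y,t)\mapsto(x,\ y+\tilde v_{b_j}(x),\ t+j).
$$
For even $j<\ell$, this image contains $Z_j$, and projecting y onto D retracts it onto $Z_j$. For odd j, exchange the factors. The set $Z_\ell$ is convex. Thus, there are uniformly Lipschitz retractions $R_j$ onto all the sets $Z_j$.

*Step 2. Two consecutive pieces.* The intersection $Z_j\cap Z_{j+1}$ is $G_j\times\{j+1\}$. It is a Lipschitz graph over a cube, hence a Lipschitz retract.

A point of $Z_j$ of height $t>j$ is at distance $j+1-t$ both from this intersection and from $Z_{j+1}$. A point of height j is at bounded distance from the intersection, and at distance at least 1 from $Z_{j+1}$. By Lemma 2.2, the sets $Z_j\cup Z_{j+1}$ are uniformly Lipschitz retracts.

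*Step 3. The whole tower.* Cut the box $Q=D\times D\times[0,\ell]$ along the slices
$$
E_j=D\times D\times\{j+\tfrac12\},\qquad0\le j<\ell.
$$
Use $R_0$ below $E_0$. On the slab between $E_j$ and $E_{j+1}$, first define a partial map equal to $R_j$ on $E_j$, to $R_{j+1}$ on $E_{j+1}$, and to the identity on the part of $Z(b)$ in the slab. For the slab above $E_{\ell-1}$, omit the upper slice.

This partial map takes values in $Z_j\cup Z_{j+1}$ and is uniformly Lipschitz. Indeed, two points of its domain either are treated by the same one of the three maps, or are at distance at least 1/2, and the range has bounded diameter. Extend the partial map to the slab and compose with a retraction onto $Z_j\cup Z_{j+1}$.

These maps agree on the slices. They define a uniformly Lipschitz retraction $R:Q\to Z(b)$ which changes heights by at most 2.

At a point of Q of height t, the derivative of Φ is $2^{t-\ell}$ times a matrix with uniformly bounded norm and inverse. Hence, $\Phi R\Phi^{-1}$ is locally Lipschitz on $\Phi(Q)$ with a uniform constant. The set $\Phi(Q)$ is convex, so this bound is global. Preceding the map by the metric projection onto $\Phi(Q)$ completes the proof. □

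**Proof of Theorem 4.1.** A λ-retract of $\mathbb R^{11}$ is also a λ-retract of $\mathbb R^n$ for $n\ge11$, so it suffices to treat $n=11$. Let e be the last coordinate vector. For $a\in M$ and $\tau\ge0$, attach a vertical segment below the smallest floor:
$$
T(b,a,\tau)=T(b)\cup\{\Phi(a,0,0)-te:0\le t\le\tau\}.
$$
By Lemmas 2.2 and 4.2, these sets are $\lambda_0$-retracts for an absolute constant $\lambda_0$. They depend continuously on $(b,a,\tau)$, and
$$
h\big(T(b,a,\tau),T(b,0,\tau)\big)\le3\cdot2^{-\ell},\qquad T(b,a,0)=T(b). \tag{7}
$$

Suppose that s is a continuous selector on $\mathcal R(11,\lambda_0)$. By Lemma 2.1(a), it is uniformly continuous.

*Step 1. Placing the selected point on the segment.* Let $J=[-e/2,e/2]$. Replacing s by $A\mapsto-s(-A)$ if necessary, assume that $s(J)$ has height at most 0. Fix $\epsilon\in(0,1/8)$ with $\omega_s(4\epsilon)<1/2$. This choice is independent of ℓ.

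For $0\le\tau\le1/\epsilon$, the set $e/2+\epsilon T(b,a,\tau)$ belongs to $\mathcal R(11,\lambda_0)$. Define the continuous map
$$
\gamma(b,a,\tau)=\epsilon^{-1}\Big(s\big(e/2+\epsilon T(b,a,\tau)\big)-e/2\Big)\ \in T(b,a,\tau).
$$
At $\tau=1/\epsilon$, the set to which s is applied is within Hausdorff distance $4\epsilon$ of J. Therefore, $\gamma(b,a,1/\epsilon)$ has negative height and lies on the hanging segment.

Write $\gamma=\gamma(b,a,\tau)$ and $\gamma_0=\gamma(b,0,\tau)$. By (7),
$$
\|\gamma-\gamma_0\|\le\epsilon^{-1}\omega_s(3\epsilon2^{-\ell})\longrightarrow0
\qquad(\ell\to\infty), \tag{8}
$$
uniformly in all parameters. Moreover, $\gamma=\gamma_0$ when $\tau=0$.

*Step 2. A map to M below the top floor.* For a point $p=\Phi(x,y,t)$, let $x_j(p)$ denote x if j is even and y if j is odd. For $p\in T(b,a,\tau)$ of height less than 1, define
$$
\Pi_{b,a}(p)=
\begin{cases}
v_{b_{\ell-1}}\circ\cdots\circ v_{b_j}\big(x_j(p)\big),&\text{on floor } j \text{ or tube } j,\\[2pt]
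w(b,a),&\text{on the hanging segment.}
\end{cases}
$$
On tube j, we have $x_{j+1}(p)=v_{b_j}(x_j(p))$. At the attaching point of the segment, $x_0(p)=a$. The formulas therefore agree on overlaps. They are given on finitely many relatively closed pieces, so Π is jointly continuous in $(b,a,p)$.

If the height z of p lies in $(1/2,1)$, then p belongs to the last tube, and
$$
\Pi_{b,a}(p)=x_\ell(p). \tag{9}
$$
The right side is a block of five coordinates of p divided by z. It does not involve b or a, and it is Lipschitz in p with an absolute constant.

*Step 3. A homotopy which cannot exist.* Let $z_0$ be the height of $\gamma_0$. For large ℓ, the bound in (8) is less than 1/8. Whenever $z_0\le3/4$, we can then form the unitary matrix
$$
V=\xi\big(\Pi_{b,a}(\gamma)\big)\,\xi\big(\Pi_{b,0}(\gamma_0)\big)^{-1}.
$$
If $2/3\le z_0\le3/4$, both points have height in $(1/2,1)$. By (8), (9), and the uniform continuity of ξ, we can fix ℓ so large that, in operator norm,
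$$
\|V-I\|<1\qquad\text{whenever }2/3\le z_0\le3/4. \tag{10}
$$

Choose a continuous function $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,2/3]$ and to 0 on $[3/4,\infty)$. Set
$$
H(b,a,\tau)=I+\chi(z_0)(V-I)
$$
when $z_0\le3/4$, and $H(b,a,\tau)=I$ otherwise. The map H is continuous. Its values are invertible, by (10) in the transition range and by unitarity elsewhere.

At $\tau=0$, the points γ and $\gamma_0$ coincide and lie in $T(b)$, where Π does not depend on a. Hence, $H(b,a,0)=I$. At $\tau=1/\epsilon$, both lie on their hanging segments. Since $w(b,0)=0$, we obtain
$$
H(b,a,1/\epsilon)=\xi(w(b,a)).
$$
Thus, $\xi\circ w$ is homotopic to a constant in $GL_N(\mathbb C)$, contrary to Lemma 4.1(b). □

**Corollary 4.1.** For $X=\mathbb R^{11}$, $\lambda\ge\lambda_0$, and $\psi(t)=t$, the bound in Theorem 3.1 cannot be replaced by any function of t which tends to 0 with t and is independent of k.

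**Proof.** Every finite subset of $\mathcal R(11,\lambda)$ embeds isometrically in some $\mathbb R^k$ with the maximum norm. A bound independent of k would give selectors with a common modulus on all finite subsets. A diagonal argument would give a uniformly continuous selector on a countable dense subset. Its continuous extension would contradict Theorem 4.1. □

## 5. Application to Conditioned Minimization Problems

For $f:X\to\mathbb R\cup\{\infty\}$, let $m_f$ be the infimum and $S_f$ the set of minimizers. As in Ref. 1, a function φ is a *conditioner* for f if
$$
d(x,S_f)\le\varphi(f(x)-m_f)
$$
whenever $f(x)$ is finite. Give $X\times\mathbb R$ the maximum norm. The epigraphical distance $d_r(f,g)$ is the infimum of the numbers δ such that each point of norm at most r in either epigraph lies within δ of the other epigraph.

**Corollary 5.1.** Let $(f_p)_{p\in P}$, $P\subset\mathbb R^k$, be functions on a Banach space, with infima in $[-1,1]$ and $d_1(f_p,f_q)\le|p-q|$. Suppose that their solution sets are λ-retracts in the unit ball, with $\lambda>1$. Suppose also that they have a common conditioner $\varphi:\mathbb R_+\to\mathbb R_+$ which is continuous, concave, and zero at 0. Then there are exact minimizers $s(p)\in S_{f_p}$ satisfying (2) with
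$$
\psi(t)=t+\varphi(2t).
$$
In particular, if $\varphi(t)=ct^\beta$ with $0<\beta\le1$, one choice of minimizers is Hölder continuous with every exponent below β.

**Proof.** We repeat the estimate underlying Ref. 1, Theorem 3.2. Put $f=f_p$ and $g=f_q$, and take $\delta>d_1(f,g)$. For $x\in S_f$, there is y with $\|y-x\|\le\delta$ and $g(y)\le m_f+\delta$. Together with the symmetric statement, this gives $|m_f-m_g|\le\delta$, hence $g(y)-m_g\le2\delta$. Since φ is nondecreasing,
$$
d(x,S_g)\le\delta+\varphi(2\delta).
$$
It follows that $h(S_{f_p},S_{f_q})\le\psi(|p-q|)$, and Theorem 3.1 applies. □

The negative results hold already for problems with linear growth.

**Corollary 5.2.** Consider the 1-Lipschitz, inf-connected functions on $\mathbb R^n$ which have minimum 0, conditioner $\varphi(t)=t$, and solution set in $\mathcal R(n,\lambda)$.

(a) For $n=2$ and every $\lambda>1$, this class contains a two-parameter family, Lipschitz for the uniform distance, for which every choice of minimizers satisfies (5) for small δ.

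(b) For $n\ge11$ and $\lambda\ge\lambda_0$, this class contains a family, compact for the uniform distance, on which no choice of a minimizer is continuous.

**Proof.** For $A\in\mathcal R(n,\lambda)$, take $f_A=d(\cdot,A)$. Its nonempty sublevel sets are sums of the connected set A and a ball, so $f_A$ belongs to the class. Moreover,
$$
\sup|f_A-f_{A'}|=h(A,A').
$$
The assertions follow from Theorems 3.2 and 4.1 and Lemma 2.1(a). □

**Remark 5.1.** By (1), each λ-retract has a Lipschitz operator of near-best approximation, with factor $1+\lambda$. For convex sets in a uniformly convex space, best approximation is also stable under variation of the set (Ref. 1, Proposition 5.1). Theorem 4.1 shows that, for $n\ge11$ and $\lambda\ge\lambda_0$, this second property fails on $\mathcal R(n,\lambda)$ for every approximation rule taking its value in the set, whatever factor is allowed.

## 6. Conclusions

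When solution sets are uniformly bounded λ-retracts and depend on finitely many parameters, a single solution can be chosen almost as stably as the set. The loss is a factor $\exp(C\sqrt{\log(1/\delta)})$, and this order is already necessary with two parameters. When the number of parameters is unrestricted, linear conditioning, uniform Lipschitz retractions, and a fixed finite dimension together do not guarantee even a continuous choice.

We have not determined the least dimension or the least value of λ for which continuity fails. Proposition 2.1 shows only that λ must be at least $\sqrt2$. Theorem 4.1 concerns exact solutions, and it does not decide whether a continuous rule exists when a fixed positive distance from the solution set is tolerated. Nor does it cover the smaller class of uniformly bi-Lipschitz images of convex sets.
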